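# The Exact Price of Norm-Agnostic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gales, Sethuraman and Jun (2022) gave a linear bandit algorithm for changing arm sets that needs no bound on $S_*=\|\theta^*\|$. Its recommended tuning pays a term superlinear in $S_*$, and they asked for matching upper and lower bounds. We supply such bounds, up to universal constants. Our first algorithm has regret $O(dR\sqrt{T\log(2+T/d)}+dLS_*)$ without knowing $S_*$, the arm norm bound $L$, or the horizon $T$. Neither term can be improved. We then compare with the minimax regret of a learner who is told the norm, for all norms at once. In oblivious environments, one algorithm is within a constant factor of this benchmark. If the arm sets may react to the past, the best possible factor is $\Theta((\log n/\log\log n)^{1/4})$, where $n=T/d$.

## 1 INTRODUCTION

In round $t$ of a linear bandit problem, the learner sees a set $\mathcal X_t\subset\mathbb R^d$, pulls $x_t\in\mathcal X_t$, and observes $y_t=\langle x_t,\theta^*\rangle+\eta_t$. The noise is sub-Gaussian with scale $R$. Performance is measured by

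$$\mathrm{Reg}_T=\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle x-x_t,\theta^*\rangle .$$

Most algorithms take an upper bound on $S_*=\|\theta^*\|$ as input. Gales et al. (2022, Theorem 3) removed this input by letting the ridge regularizer decay. With decay rate $t^{-\alpha}$, their algorithm NAOFUL pays $S_*^{1+2/\alpha}$ while it waits for its confidence sets to become valid. Increasing $\alpha$ inflates the other terms. They left open the optimal norm-agnostic regret, and whether the bound on the arm norms can also be dropped.

We answer both questions. Our algorithm NASCB (Norm-Agnostic SquareCB) removes the superlinear term, every logarithm from the term $dS_*$, and a factor $\sqrt{\log T}$ from the leading term. It needs no bound on the arm norms (Section 4).

A finer benchmark is the minimax regret when a bound $S_*\le S$ is known. For arms in the unit ball, it is of order

$$\Psi(S)=dR\sqrt{T\log\Big(1+\frac{S^2T}{d^2R^2}\Big)}+S\min\{d,T\}.$$

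Section 5 determines how closely one algorithm can follow the whole curve $\Psi$. A staged version of NASCB is within a constant factor in oblivious environments. Against adaptive arm sets an unbounded factor is necessary, and we find its exact order.

| Algorithm | Needs a bound on $S_*$ | Needs a bound on arm norms | Regret |
|---|---|---|---|
| OFUL | yes | yes | $\tilde O(dR\sqrt T+dS_*)$ |
| NAOFUL($\alpha$) | no | yes | $\tilde O(\alpha dR\sqrt T+\alpha dS_*+S_*^{1+2/\alpha})$ |
| NASCB (Theorem 4) | no | no | $O(dR\sqrt{T\log(2+T/d)}+dS_*)$ |
| Staged NASCB (Theorem 7) | no | yes | $O(\Psi(S_*))$ |

*Table 1: Bounds for changing arm sets in the unit ball. The symbol $\tilde O$ hides logarithms, while $O$ hides only constants. The last row is in expectation, for oblivious environments and known $T$.*

## 2 RELATED WORK

The closest work is Gales et al. (2022), which builds on OFUL (Abbasi-Yadkori et al., 2011). Ghosh et al. (2021) and Banerjee et al. (2022) estimate the norm under distributional or geometric assumptions on the arms. Suder and Laber (2025) refine a norm bound within information-directed sampling. Zhang, Hadiji and Combes (2025) obtain sharp norm-dependent rates on a fixed ellipsoid. Simply dropping the regularizer is problematic: Chen et al. (2026) show that nontrivial scale-invariant self-normalized bounds fail in general when $d>1$.

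For known norm and bounded rewards, the rate $d\sqrt{T\log T}$ is not new. Li et al. (2019) prove the lower bound. The upper bound follows from SquareCB.Lin (Foster et al., 2020), which extends Abe and Long (1999) and Foster and Rakhlin (2020). We use its sampling rule.

Testing a model against larger ones is a standard approach to model selection (Foster et al., 2019). Separating samples to obtain independence goes back to Auer (2002). Marinov and Zimmert (2021) prove adaptation lower bounds in which a safe arm makes exploration costly, and we borrow this device. Separations between oblivious and adaptive adversaries are known for switching and dynamic regret (Qian and Wei, 2026; Zhang, 2026).

To our knowledge, no earlier norm-agnostic bound for arbitrary changing arm sets matches the known-norm rate, and the price of adapting to the norm had not been determined.

## 3 BACKGROUNDS

**Assumptions.** Arm sets are nonempty and compact. We assume $\mathbb E e^{v\eta_t}\le e^{v^2R^2/2}$ for all $v$, conditionally on everything that precedes the observation of $y_t$, including the learner's random choices. The scale $R>0$ is known. By dividing rewards by $R$, we take $R=1$ in all algorithms and proofs.

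In a *general* environment, $\mathcal X_t$ and the law of $\eta_t$ may depend on the past. In an *oblivious* environment, the arm sets are fixed in advance, and the conditional law of $\eta_t$ depends only on $t$ and $x_t$.

**Notations.** We write $|M|$ for the determinant, $\|x\|_M^2=x^\top Mx$, and $V_t(\lambda)=\lambda I+\sum_{s\le t}x_sx_s^\top$. Put $n=T/d$ and $\ell_T=\log(2+T/d)$. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants.

**Standard facts.** We use $|M+zz^\top|=|M|(1+\|z\|^2_{M^{-1}})$. If $\|z_s\|\le L$ for all $s\le t$, then

$$\log\frac{|\lambda I+\sum_{s\le t}z_sz_s^\top|}{|\lambda I|}\le d\log\Big(1+\frac{tL^2}{d\lambda}\Big).\tag{1}$$

Let $X_t\in[0,b]$ be adapted, with conditional means $\bar X_t$. Each of

$$\sum X_t\le2\sum\bar X_t+b\iota,\qquad \sum\bar X_t\le2\sum X_t+2b\iota\tag{2}$$

holds with probability at least $1-e^{-\iota}$. This follows from the exponential Markov inequality, since $e^v\le1+2v$ and $e^{-v}\le1-v/2$ on $[0,1]$.

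The next three statements are proved in the appendix. The first is an exponential form of a classical least-squares recursion (Lai and Wei, 1982; Dani et al., 2008).

**Lemma 1.** *Fix $M_0\succ0$ and $\xi_0$. Let $z_t\in\{x_t,0\}$ be chosen before $y_t$ is seen. Put $M_t=M_{t-1}+z_tz_t^\top$, $\xi_t=\xi_{t-1}+\eta_tz_t$, $g_t=z_t^\top M_{t-1}^{-1}\xi_{t-1}$, and*

$$Z_t=\|\xi_t\|^2_{M_t^{-1}}+\frac12\sum_{s\le t}\frac{g_s^2}{1+\|z_s\|^2_{M_{s-1}^{-1}}}-\|\xi_0\|^2_{M_0^{-1}}-\log\frac{|M_t|}{|M_0|}.$$

*Then $\mathbb EZ_t\le0$ for all $t$, and $\mathbb P(\exists t:Z_t>8\iota)\le e^{-\iota}$ for all $\iota>0$.*

If $M_0=\lambda I$ and $\xi_0=-\lambda\theta^*$, then $M_t^{-1}\xi_t$ is the error of the ridge estimator.

The second is a variant of the log-determinant lemma of Foster et al. (2020). For a compact set $\mathcal A$, a vector $\hat\theta$ and $\gamma>0$, put $\hat\Delta(x)=\max_{z\in\mathcal A}\langle z-x,\hat\theta\rangle$. Let $p(\mathcal A,\hat\theta,\gamma)$ be a distribution on $\mathcal A$ that maximizes

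$$\log|\mathbb E_{z\sim p}zz^\top|-\gamma\,\mathbb E_p\hat\Delta ,$$

where the determinant is taken on the span of $\mathcal A$.

**Lemma 2.** *This distribution satisfies $\mathbb E_p\hat\Delta\le d/\gamma$. For all $x,x'\in\mathcal A$ and all $\theta$, with $u=\hat\theta-\theta$,*

$$\langle x-x',\theta\rangle\le\hat\Delta(x')+\frac{2d}\gamma+\frac\gamma4\Big(\mathbb E_{z\sim p}\langle z,u\rangle^2+\langle x',u\rangle^2\Big).$$

*Hence a draw from $p$ has expected regret within $\mathcal A$, under $\theta$, at most $3d/\gamma+\frac\gamma2\mathbb E_{z\sim p}\langle z,u\rangle^2$.*

**The known-norm benchmark.** Fix one of the two classes of environments. Let $\mathcal R_A(S)$ be the supremum of $\mathbb E\,\mathrm{Reg}_T$ for an algorithm $A$, over environments in the class with $S_*\le S$ and arms in the unit ball. Put $\mathcal R^*(S)=\inf_A\mathcal R_A(S)$.

**Proposition 3.** *In both classes, $\mathcal R^*(S)\asymp\Psi(S)$ for all $d\ge2$, $T\ge1$ and $S>0$.*

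The proof tracks the dependence on $S$ in arguments of the kind used by Li et al. (2019) and Foster et al. (2020). The upper bound for large $S$ comes from Theorem 4.

## 4 THE CHANGING ARM SET

The bias of a ridge estimator at an arm $x$ is at most $S_*\sqrt\lambda\,\|x\|_{V^{-1}}$. We make no attempt to cover this bias by a confidence width. Instead, we force a pull whenever the observable factor $\sqrt\lambda\,\|x\|_{V^{-1}}$ is too large. In the other rounds the biases sum to $O(dLS_*)$, whatever $S_*$ is, so they can be paid as regret.

The following procedure is shared by both of our algorithms. It takes $\delta\in(0,1)$ and two nondecreasing sequences. The first consists of deterministic integers $k_t\ge1$ with $t\le d16^{k_t}$. The second consists of observable upper bounds $L_t$ on the norms of the arms in $\mathcal X_1,\dots,\mathcal X_t$. Rounds with $L_t=0$ have no regret and are ignored. Define

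$$\iota_k=\log(24\cdot2^k/\delta),\qquad\beta_k^2=14dk+8\iota_k .$$

> **Algorithm 1: Screening in round $t$**
>
> Set $k=k_t$, $\kappa=2^k$ and $\lambda_t=\kappa^{2\lfloor\log_\kappa L_t\rfloor-12}$. With sums over the earlier *forced* rounds only, set
> $$G_t=\lambda_tI+\sum x_sx_s^\top,\qquad\tilde\theta_t=G_t^{-1}\sum y_sx_s,\qquad w_t(x)=\|x\|_{G_t^{-1}}.$$
> 1. If $\max_{\mathcal X_t}w_t>\kappa$, pull a maximizer. The round is *forced, of type 1*.
> 2. Otherwise let
> $$\mathcal A_t=\Big\{x\in\mathcal X_t:\langle x,\tilde\theta_t\rangle+\beta_kw_t(x)\ge\max_{z\in\mathcal X_t}\big(\langle z,\tilde\theta_t\rangle-\beta_kw_t(z)\big)\Big\}.$$
> If $\max_{\mathcal A_t}w_t>1/\kappa$, pull a maximizer. The round is *forced, of type 2*.
> 3. Otherwise the round is *free*. Return $\mathcal A_t$.

> **Algorithm 2: NASCB($\delta$)**
>
> Run Algorithm 1 with the smallest admissible $k_t$ and $L_t$. In a free round, compute $\hat\theta_t=V_{t-1}(\lambda_t)^{-1}\sum_{s<t}y_sx_s$ and pull $x_t\sim p(\mathcal A_t,\hat\theta_t,\,d4^{k_t}/\beta_{k_t})$.

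**Theorem 4.** *Run NASCB($\delta$) in a general environment, and fix any $L>0$. With probability at least $1-\delta$, for every $T$ such that all arms offered up to round $T$ have norm at most $L$,*

$$\mathrm{Reg}_T\le CR\sqrt{d\ell_T+\log(1/\delta)}\,\Big(\sqrt{dT}+d\ell_T\log(1/\delta)\Big)+CdLS_* .$$

For $T\le d$, the trivial bound $2LS_*T$ is at most $2dLS_*$. For $T>d$ we have $d\ell_T^2\lesssim\sqrt{dT}$. So for constant $\delta$ the regret is $O(dR\sqrt{T\ell_T}+dLS_*)$. If $T>d$ and the arm norms are at most $L$, then the choice $\delta=d/T$ gives

$$\mathbb E\,\mathrm{Reg}_T\lesssim dR\sqrt{T\ell_T}+dLS_* .\tag{3}$$

For $T\ge d\ge2$, neither term can be improved, even when the norm is known. This follows from Proposition 3, at $S=R\sqrt d$ for the first term and as $S\to\infty$ for the second.

### 4.1 Proof of Theorem 4

We first count the type 1 rounds. The usual elliptical potential count (Lattimore and Szepesvári, 2020, Exercise 19.3; Gales et al., 2022) loses a factor $\log(1/\lambda)$. A normalized potential avoids this loss, even as the regularizer tends to zero.

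**Lemma 5.** *Let $v_1,\dots,v_m$ lie in the unit ball, let $H_i=\sum_{j\le i}v_jv_j^\top$, and let $2\le\kappa_1\le\dots\le\kappa_m$. If $v_i^\top(H_{i-1}+\kappa_i^{-16}I)^{-1}v_i>\kappa_i^2$ for all $i$, then $m\le16d$.*

*Proof.* Define

$$\Phi(H,\kappa)=\frac1{\log\kappa}\log\frac{|H+\kappa^{-16}I|}{|H+I|}.$$

Then $\Phi\le0$ and $\Phi(0,\kappa)=-16d$. For each eigenvalue $\mu\ge0$ of $H$, the function $f(u)=\log\frac{\mu+e^{-16u}}{\mu+1}$ is convex and vanishes at $0$. Thus $f(u)/u$ is nondecreasing, and $\Phi$ is nondecreasing in $\kappa$. Finally,

$$\Phi(H_i,\kappa_i)-\Phi(H_{i-1},\kappa_i)\ge\frac{\log(1+\kappa_i^2)-\log2}{\log\kappa_i}\ge1 .$$

Summing over $i$ proves the claim. ∎

Fix $L$. Call round $t$ *relevant* if $L2^{-5k_t}\le L_t\le L$. Put

$$\epsilon_k=LS_*2^{-5k},\qquad r'_t=\max_{x\in\mathcal A_t}\langle x-x_t,\theta^*\rangle .$$

At most $d16^k$ rounds have $k_t=k$, so

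$$\sum_t\epsilon_{k_t}\le dLS_* .\tag{4}$$

**Lemma 6.** *Run Algorithm 1, pulling any arms of $\mathcal A_t$ in the free rounds. With probability at least $1-\delta/4$, both of the following hold.*

*(a) In every relevant round not of type 1, with $k=k_t$, all $x,x'\in\mathcal A_t$ satisfy*

$$|\langle x,\tilde\theta_t-\theta^*\rangle|\le\beta_kw_t(x)+\epsilon_k,\qquad\langle x-x',\theta^*\rangle\le4\beta_k\max_{\mathcal A_t}w_t+2\epsilon_k .$$

*(b) For every $T$ with $L_T\le L$,*

$$\mathrm{Reg}_T\le\sum_{t\le T\text{ free and relevant}}r'_t+C\big(dLS_*+dk_T2^{k_T}\beta_{k_T}\big).$$

*Proof.* In the relevant rounds with $k_t=k$, the regularizer lies in a deterministic set of six values. Also $L_t^2\kappa^{-14}\le\lambda_t\le L_t^2\kappa^{-12}$. So for any subset of the arms pulled through round $t$, with regularizer $\lambda_t$, the left side of (1) is at most

$$d\log(1+\kappa^{18})\le14dk .\tag{5}$$

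For each pair $(k,\lambda)$, apply Lemma 1 to the forced rounds, with $M_0=\lambda I$, $\xi_0=0$ and $\iota=\iota_k$. The total failure probability is at most $\sum_k6e^{-\iota_k}=\delta/4$. Assume that no failure occurs.

(a) Put $\bar\theta_t=\theta^*-\lambda_tG_t^{-1}\theta^*$. Then $\tilde\theta_t-\bar\theta_t=G_t^{-1}\xi_{t-1}$, so $\|\tilde\theta_t-\bar\theta_t\|_{G_t}\le\beta_k$. Every $x\in\mathcal X_t$ has $w_t(x)\le\kappa$, and therefore

$$|\langle x,\tilde\theta_t-\bar\theta_t\rangle|\le\beta_kw_t(x),\qquad|\langle x,\bar\theta_t-\theta^*\rangle|\le w_t(x)\sqrt{\lambda_t}\,S_*\le\epsilon_k .\tag{6}$$

This gives the first inequality. The second follows because $\langle x-x',\tilde\theta_t\rangle\le\beta_k(w_t(x)+w_t(x'))$ on $\mathcal A_t$.

(b) An irrelevant round $t\le T$ has regret at most $2\epsilon_{k_t}$. In a relevant round not of type 1, (6) shows that $\mathcal A_t$ contains a maximizer of $\langle\cdot,\bar\theta_t\rangle$ over $\mathcal X_t$. The regret of such a round is therefore at most $r'_t+2\epsilon_{k_t}$. By (4), it remains to treat the forced rounds.

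*Type 1.* Fix $M=2^{-i}L$ with an integer $i\ge0$, and consider the type 1 rounds with $M/2<L_t\le M$. They satisfy $\lambda_t\ge M^2\kappa^{-16}$. Removing other arms from $G_t$ only increases $w_t$, so Lemma 5 applies to the vectors $x_t/M$. There are thus at most $16d$ such rounds, each with regret at most $2MS_*$. Summing over $i$ gives $64dLS_*$.

*Type 2.* Here $w=w_t(x_t)\in(1/\kappa,\kappa]$, so $w\le2\kappa\log(1+w^2)$. By (5), these widths sum to at most $28dk2^k$ for each pair $(k,\lambda)$. Part (a) gives $r'_t\le4\beta_kw+2\epsilon_k$. Summing over the pairs finishes the proof. ∎

**The free rounds.** Fix a pair $(k,\lambda)$, and let $\mathcal T$ be the set of free relevant rounds that use it. Write $\beta,\iota,\epsilon$ for $\beta_k,\iota_k,\epsilon_k$, and put $\gamma=d\kappa^2/\beta$.

For $t\in\mathcal T$ we have $V_{t-1}(\lambda)\succeq G_t$, so $\|x\|_{V_{t-1}(\lambda)^{-1}}\le1/\kappa$ on $\mathcal A_t$. Let $u_t=V_{t-1}(\lambda)^{-1}\sum_{s<t}\eta_sx_s$. As in (6),

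$$|\langle x,\hat\theta_t-u_t-\theta^*\rangle|\le\epsilon\qquad(x\in\mathcal A_t).$$

Apply Lemma 1 to all rounds, with $M_0=\lambda I$ and $\xi_0=0$, and use (5). With probability at least $1-e^{-\iota}$,

$$\|u_t\|_{V_{t-1}(\lambda)}\le\beta\quad(t\in\mathcal T),\qquad\sum_{t\in\mathcal T}\langle x_t,u_t\rangle^2\le4\beta^2 .$$

On this event and that of Lemma 6, every $x\in\mathcal A_t$ has $|\langle x,u_t\rangle|\le\beta/\kappa$ and estimated gap $\hat\Delta_t(x)\le6\beta/\kappa+4\epsilon$. For $t\in\mathcal T$, define

$$X_t=\min\{\hat\Delta_t(x_t),6\beta/\kappa\},\qquad Y_t=\min\{\langle x_t,u_t\rangle^2,\beta^2/\kappa^2\},$$

and set both to zero in other rounds. Let $\bar X_t,\bar Y_t$ be their means over the draw of $x_t$. Lemma 2 with $\theta=\hat\theta_t-u_t$ gives $\bar X_t\le d/\gamma$ and

$$r'_t\le6\epsilon+X_t+\frac{2d}\gamma+\frac\gamma4(\bar Y_t+Y_t).$$

By (2), outside a further event of probability at most $2e^{-\iota}$,

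$$\sum X_t\le\frac{2d|\mathcal T|}\gamma+\frac{6\beta\iota}\kappa,\qquad\sum\bar Y_t\le8\beta^2+\frac{2\beta^2\iota}{\kappa^2}.$$

Since $|\mathcal T|\le d\kappa^4$, we obtain

$$\sum_{t\in\mathcal T}r'_t\le6\epsilon|\mathcal T|+7d\beta(4^k+\iota).$$

All the failure probabilities together sum to at most $\delta$. Since $r'_t\ge0$, we may sum over the pairs with $k\le k_T$. Lemma 6(b) and (4) then give

$$\mathrm{Reg}_T\lesssim dLS_*+d\beta_{k_T}\big(4^{k_T}+k_T\log(1/\delta)\big).$$

For $T\ge d$ we have $d4^{k_T}\le4\sqrt{dT}$ and $k_T\lesssim\ell_T$, which proves the theorem. For $T<d$, the trivial bound suffices. ∎

## 5 THE PRICE OF AN UNKNOWN NORM

From now on the arms lie in the unit ball and $T$ is known. Bound (3) matches $\Psi(S_*)$ whenever $S_*\sqrt T/(dR)$ is at least a fixed positive power of $n$. To cover every norm, define for each class of environments

$$\mathrm{Price}(d,T)=\inf_A\sup_{S>0}\frac{\mathcal R_A(S)}{\mathcal R^*(S)} .$$

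**Theorem 7.** *There is a universal constant $n_0$ such that the following hold.*

*(i) For oblivious environments, $\mathrm{Price}(d,T)\asymp1$ for all $d\ge2$ and $T\ge1$.*

*(ii) For general environments, with $d\ge3$ and $n=T/d\ge n_0$,*

$$\mathrm{Price}(d,T)\asymp\Big(\frac{\log n}{\log\log n}\Big)^{1/4}.$$

Both upper bounds come from one algorithm. It keeps a guess of the norm until some parameter fits held-out rewards much better than the online predictions did. In an oblivious environment, the held-out data behave like a fixed design, so a much smaller test threshold suffices. The two tunings are:

| Environment | $P$ | $h_0$ | $\pi_i$ |
|---|---|---|---|
| oblivious | $1$ | $1$ | $i$ |
| general | $(\log n/\log\log n)^{1/4}$ | $\log\log n$ | $dh_i$ |

For $j\ge0$, set

$$h_j=2^jh_0,\qquad S_j=\frac{de^{h_j}}{\sqrt T},\qquad\mu_j=\frac d{S_j^2},\qquad\gamma_j=\frac1P\sqrt{\frac T{h_j}} .$$

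Let $k$ be the least positive integer with $16^k\ge n$. Let $J$ be the least index with $S_J\ge2^{5k}\sqrt d$.

> **Algorithm 3: Staged NASCB**
>
> Run Algorithm 1 with $k_t\equiv k$, $L_t\equiv1$ and $\delta=1/n$. Start in stage $j=0$. On entering a stage with $S_j>\sqrt d$, hand all remaining rounds to a fresh copy of NASCB($1/n$). In any other stage, treat a free round $t$ as follows.
>
> 1. Let $\hat\theta_t$ be the ridge estimator with regularizer $\mu_j$, fitted to the *training* rounds of this stage. Summing over the earlier *validation* rounds of this stage, define
> $$D_t(\theta)=\sum_s\big[(y_s-\langle x_s,\hat\theta_s\rangle)^2-(y_s-\langle x_s,\theta\rangle)^2\big].$$
> 2. Pass the current round to stage $j+1$ if either test fires:
>    - (T1) $\max_{x\in\mathcal A_t}\langle x,\hat\theta_t-\tilde\theta_t\rangle^2>Bdh_j$;
>    - (T2) $D_t(\theta)>B(dh_j+\pi_i)$ for some $j\le i\le J$ and some $\|\theta\|\le S_i$.
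> 3. Otherwise draw $x_t\sim p(\mathcal A_t,\hat\theta_t,\gamma_j)$. Label the round training or validation by a fair coin, and pull $x_t$.

Here $B$ is a sufficiently large universal constant.

### 5.1 Proof of Theorem 7: upper bounds

By Proposition 3 and the monotonicity of $\Psi$, it suffices to show $\mathbb E\,\mathrm{Reg}_T\lesssim P\Psi(S_*)$. If $n<n_0$, the trivial bound $2S_*T$ does this. So let $n$ be large. Then $\beta_k^2\lesssim dk$, which gives

$$\beta_k2^{-k}\le\sqrt d,\qquad dk2^k\beta_k\lesssim d\sqrt T .$$

Apply Lemma 6 with $L=1$, so that every round is relevant. Its failure event contributes $O(dS_*)$ to the expected regret. Off that event, the regret before the handover is at most $\sum_{\text{free}}r'_t+C(dS_*+d\sqrt T)$.

Suppose first that $S_*>2^{5k}\sqrt d$. Then $\epsilon_k>\sqrt d$, so Lemma 6(a) gives $r'_t\le6\epsilon_k$ in every free round. By (4) and (3), the expected regret is $O(\Psi(S_*))$.

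Now let $S_*\le2^{5k}\sqrt d$, and let $j^*\le J$ be the least index with $S_*\le S_{j^*}$. On the event of Lemma 6, every free round satisfies

$$|\langle x,\tilde\theta_t-\theta^*\rangle|\le2\sqrt d\qquad(x\in\mathcal A_t).\tag{7}$$

For the analysis, halt the process, before the tests, at the first free round that violates (7). This changes nothing on the event of Lemma 6. Put $g_t=\langle x_t,\hat\theta_t-\theta^*\rangle$.

**Lemma 8.** *Condition on the history at the start of a stage $j$ with $S_j\le\sqrt d$.*

*(a) The sum of $g_t^2$ over the free rounds played in this stage has expectation $O(dh_j+\pi_{j^*})$.*

*(b) If $j\ge j^*$, then a test fires in this stage with probability at most $1/2$.*

*Proof.* Let $E$ be the expected sum of $g_t^2$ over the validation rounds of the stage. The coin is independent of $g_t$, so the expected sum over the training rounds is also $E$.

(a) By (T1) and (7), each round played in the stage has $g_t^2\le M:=2Bdh_j+8d$. In particular $E<\infty$. The summands of $D_t(\theta^*)$ are $g_s^2-2g_s\eta_s$, so their total over the stage has expectation $E$.

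Test (T2) did not fire just before the last validation pull. With $i=\max\{j,j^*\}$, the total is therefore at most

$$B(dh_j+\pi_i)+M+2\Big(\sum_{\text{validation}}g_s^2\eta_s^2\Big)^{1/2}.$$

The conditional variance of $\eta_s$ is at most $1$. Hence $E\le B(dh_j+\pi_i)+M+2\sqrt E$. Since $\pi_j\le dh_j$, part (a) follows.

(b) For every $i$, with regularizer $\mu_i$ and at most $T$ arms, the right side of (1) is at most

$$d\log(1+e^{2h_i})\le3dh_i .\tag{8}$$

We have $\mu_j\ge1$ and $\mu_jS_*^2\le d$. Apply Lemma 1 to the training rounds, with $M_0=\mu_jI$ and $\xi_0=-\mu_j\theta^*$. It gives $E\le16dh_j$. It also gives, with probability at least $7/8$,

$$\|\hat\theta_t-\theta^*\|^2\le4dh_j+8\log8\le21dh_j$$

throughout the stage. By (7), test (T1) then never fires, provided $B\ge50$.

By Doob's $L^2$ inequality, $\mathbb E\max_tD_t(\theta^*)\le E+4\sqrt E\le32dh_j$. The maximum is nonnegative, so it is at most $256dh_j$ with probability at least $7/8$.

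Let $H_t=\sum x_sx_s^\top$ and $\zeta_t=\sum\eta_sx_s$, summed over the validation rounds $s<t$ of the stage. For $i\ge j$, $\|\theta\|\le S_i$ and $u=\theta-\theta^*$, we have $\mu_i\|u\|^2\le4d$. Therefore

$$D_t(\theta)-D_t(\theta^*)=2\langle\zeta_t,u\rangle-\|u\|_{H_t}^2\le\|\zeta_t\|^2_{(H_t+\mu_iI)^{-1}}+4d .$$

It remains to prove that, for each $i$, with probability at least $1-2^{-i-3}$,

$$\max_t\|\zeta_t\|^2_{(H_t+\mu_iI)^{-1}}\le C(d+\pi_i),\tag{9}$$

where $C$ does not depend on $B$. For large $B$, neither test then fires outside an event of probability $\frac18+\frac18+\frac14$.

*General environments.* Lemma 1 with $M_0=\mu_iI$ and $\xi_0=0$, together with (8), bounds the left side of (9) by $3dh_i+8(i+3)\lesssim\pi_i$.

*Oblivious environments.* Continue the stage to round $T$, ignoring the tests and the halting rule. This can only increase the maximum in (9). In the continued process, no decision uses a validation reward of this stage, and no noise law depends on one. So we may condition on all arms, all labels and all other rewards. The validation noises remain independent and sub-Gaussian, and the matrices $W_t=H_t+\mu_iI$ become deterministic.

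Group the rounds by the value of $\lfloor\log_2(|W_t|/|\mu_iI|)\rfloor$. By (8), there are at most $6dh_i$ groups. Let $W$ be the last matrix of a group. Within the group, $W_t\preceq W$ and $|W|\le2|W_t|$, so $W\preceq2W_t$. Thus $W+H_t\preceq3W_t$ and $|W+H_t|\le2^d|W|$.

Apply Lemma 1 with $M_0=W$ and $\xi_0=0$, and take a union bound over the groups. With probability at least $1-2^{-i-3}$, for all $t$,

$$\|\zeta_t\|^2_{W_t^{-1}}\le3\|\zeta_t\|^2_{(W+H_t)^{-1}}\le3d\log2+24\log(6dh_i2^{i+3})\lesssim d+i .$$

The last step uses $h_i=2^i$. This proves (9). ∎

By Lemmas 2 and 8(a), once a stage with $S_j\le\sqrt d$ is reached, its expected sum of $r'_t$ is

$$\lesssim\frac{dT}{\gamma_j}+\gamma_j(dh_j+\pi_{j^*})\lesssim Pd\sqrt{Th_j}+\frac{\pi_{j^*}}P\sqrt{\frac T{h_j}} .$$

The handover stage has $e^{2h_j}>n$, so by (3) it costs $O(d\sqrt{Th_j}+dS_*)$. By Lemma 8(b), a stage $j>j^*$ is reached with probability at most $2^{-(j-j^*)}$. Summing the geometric series gives

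$$\mathbb E\,\mathrm{Reg}_T\lesssim Pd\sqrt{Th_{j^*}}+\frac{\pi_{j^*}}P\sqrt{\frac T{h_0}}+dS_* .$$

The middle term is at most a constant times the first. For the oblivious tuning, this is because $j^*\lesssim2^{j^*/2}$. For the general tuning, it is because $h_{j^*}\le h_J\lesssim\log n=P^4h_0$.

Finally, put $K=S_*\sqrt T/d$, so that $h_{j^*}\le\max\{h_0,2\log K\}$. If $K>P$, then $h_{j^*}\lesssim\log(1+K^2)$ under both tunings, and we are done. If $K\le P$, the trivial bound gives

$$\mathrm{Reg}_T\le2Kd\sqrt T\lesssim Pd\sqrt{T\log(1+K^2)} .\qquad∎$$

### 5.2 Proof of Theorem 7: lower bounds

The price is always at least $1$, which settles (i). For (ii), we build one environment of small norm and a mixture of environments of large norm that generate exactly the same law of observations.

Fix an algorithm $A$, and let $P=(\log n/\log\log n)^{1/4}$. Set

$$d'=d-2,\qquad\rho=Pd\sqrt{\frac{\log n}T},\qquad\sigma^2=\frac{400\rho^2}{d'},\qquad N=\frac{d'\log n}{8\sigma^2}.$$

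Since $d/3\le d'\le d$, for large $n$ we have $32\sigma^2\le n^{-1/2}$, $\rho^2\le d$ and $N\le T/2$. Call $e_1$ the *safe* arm, and every other arm *risky*. The safe arm always has $\mathcal N(0,1)$ noise.

- In world 0, $\theta^*=(\rho,0,0)$, and risky arms have $\mathcal N(0,1)$ noise.
- In world 1, $\theta^*=(\rho,\sqrt d,\vartheta)$ with $\vartheta\sim\mathcal N(0,I_{d'}/8)$, and risky arms have $\mathcal N(0,1-\sigma^2)$ noise.

**The arm sets.** Let $\mathcal N(m_t,\Sigma_t)$ be the world 1 posterior of $\vartheta$ before round $t$. It is a function of the observed history, and we use the same function in both worlds. Round $t$ is *open* if fewer than $N$ risky pulls have been made and $\|m_s\|\le\sqrt d$ for all $s\le t$.

Let $U_t$ be the span of the eigenvectors of $\Sigma_t$ with eigenvalue at least $4\sigma^2$. The safe arm is offered in every round. An open round also offers

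$$\Big\{\big(0,\,-\langle z,m_t\rangle/\sqrt d,\ z\big):\ z\in U_t,\ z^\top\Sigma_tz=\sigma^2\Big\}.$$

Here $\|z\|\le1/2$, so these arms lie in the unit ball.

A risky arm has mean $0$ in world 0 and mean $\langle z,\vartheta-m_t\rangle$ in world 1. Given the history, its reward is therefore $\mathcal N(0,1)$ in both worlds. The safe reward is $\mathcal N(\rho,1)$ in both. By induction, the history has the same law in the two worlds.

**Good risky arms exist in world 1.** In an open round, $\dim U_t\ge d'/2$. Indeed, each risky pull multiplies $|\Sigma_t^{-1}|$ by $1+\sigma^2/(1-\sigma^2)\le e^{2\sigma^2}$. Hence $|\Sigma_1|/|\Sigma_t|\le e^{2\sigma^2N}=n^{d'/4}$. All eigenvalues of $\Sigma_t$ are at most $1/8$. If more than $d'/2$ of them were below $4\sigma^2$, the ratio would exceed $(32\sigma^2)^{-d'/2}\ge n^{d'/4}$, a contradiction.

Given the history and the learner's current choice, the best risky mean is distributed as $\sigma\chi_m$, where $m=\dim U_t\ge1$. The Chernoff bound gives $\mathbb P(\chi_m^2\le m/50)\le(e/50)^{m/2}<1/4$. So, with conditional probability at least $3/4$, some risky arm has mean at least $\sigma\sqrt{d'}/10=2\rho$.

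**The dichotomy.** Suppose that at least $N$ risky pulls occur with probability at least $1/8$. World 0 then gives

$$\mathcal R_A(\rho)\ge\rho N/8\gtrsim d\sqrt{T\log n}/P .$$

Since $\Psi(\rho)\lesssim d\sqrt{T\log\log n}$, we get $\mathcal R_A(\rho)/\Psi(\rho)\gtrsim P$.

Otherwise, consider world 1. The sequence $m_1,\dots,m_T,\vartheta$ is a martingale with $\mathbb E\|\vartheta\|^2\le d/8$. By Doob's inequality, it leaves the ball of radius $\sqrt d$ with probability at most $1/8$. So with probability at least $3/4$, all rounds are open and the safe arm is pulled at least $T/2$ times.

The expected number of safe pulls in open rounds is thus at least $3T/8$. The expected number of safe pulls with regret at least $\rho$ is at least $9T/32$. Discarding the event $\|\vartheta\|>\sqrt d$ loses at most $T/8$ of these. Hence some fixed $\vartheta$ with $\|\vartheta\|\le\sqrt d$ yields

$$\mathcal R_A(\sqrt{3d})\ge\rho T/8=Pd\sqrt{T\log n}/8\gtrsim P\,\Psi(\sqrt{3d}).$$

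In both cases, Proposition 3 gives $\sup_S\mathcal R_A(S)/\mathcal R^*(S)\gtrsim P$. ∎

## 6 CONCLUSION

The rate $dR\sqrt{T\log(2+T/d)}+dLS_*$ requires no knowledge of $S_*$, $L$ or $T$. Matching the known-norm minimax regret at every norm costs a constant factor in oblivious environments, and a factor of order $(\log n/\log\log n)^{1/4}$ in general.

Several questions remain. If the arm sets are fixed in advance but the noise law depends on the past, our results only place the price between these two orders. The lower bound in Theorem 7(ii) does not cover $d=2$. Our algorithms also solve a convex program in each free round, and we do not know whether the same guarantees are possible at the per-round cost of OFUL.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
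- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- D. Banerjee, A. Ghosh, S. Ray Chowdhury and A. Gopalan. Exploration in linear bandits with rich action sets and its implications for inference. arXiv:2207.11597, 2022.
- F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
- V. Dani, T. P. Hayes and S. M. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- D. J. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- D. J. Foster, A. Krishnamurthy and H. Luo. Model selection for contextual bandits. NeurIPS, 2019.
- D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- S. B. Gales, S. Sethuraman and K.-S. Jun. Norm-agnostic linear bandits. AISTATS, 2022. arXiv:2205.01257.
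- A. Ghosh, A. Sankararaman and K. Ramchandran. Problem-complexity adaptive model selection for stochastic linear bandits. AISTATS, 2021.
- T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Annals of Statistics, 1982.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Y. Li, Y. Wang and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
- T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
- J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
- P. M. Suder and E. Laber. Empirical bound information-directed sampling for norm-agnostic bandits. arXiv:2503.05098, 2025.
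- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
- R. Zhang, H. Hadiji and R. Combes. Linear bandits on ellipsoids: Minimax optimal algorithms. arXiv:2502.17175, 2025.

# Supplementary Material

## A Proof of Lemma 1

Put $w=\|z_t\|_{M_{t-1}^{-1}}$ and $q=w^2/(1+w^2)$. The Sherman–Morrison formula gives

$$\|\xi_t\|^2_{M_t^{-1}}-\|\xi_{t-1}\|^2_{M_{t-1}^{-1}}=\frac{w^2\eta_t^2+2g_t\eta_t-g_t^2}{1+w^2}.$$

Hence $Z_t-Z_{t-1}=a+b$, where

$$a=q\eta_t^2+\log(1-q),\qquad b=(1-q)(2g_t\eta_t-g_t^2/2).$$

Averaging the sub-Gaussian inequality over a Gaussian $v$ gives $\mathbb Ee^{s\eta_t^2}\le(1-2s)^{-1/2}$ for $0\le s<1/2$. So, conditionally on the past,

$$\mathbb Ee^{a/4}\le\frac{(1-q)^{1/4}}{(1-q/2)^{1/2}}\le1,\qquad\mathbb Ee^{b/4}\le\exp\Big(\frac{(1-q)^2g_t^2-(1-q)g_t^2}8\Big)\le1 .$$

By Cauchy–Schwarz, $e^{Z_t/8}$ is a supermartingale starting at $1$. Jensen's and Ville's inequalities give the two claims. ∎

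## B Proof of Lemma 2

The case $\mathcal A=\{0\}$ is trivial. Otherwise, work in the span of $\mathcal A$. The pairs $(\mathbb E_pzz^\top,\mathbb E_p\hat\Delta)$ form a compact convex set, so a maximizer exists. Its matrix $Q=\mathbb E_pzz^\top$ is invertible. Differentiating toward the point mass at $x\in\mathcal A$ gives

$$\|x\|^2_{Q^{-1}}+\gamma\,\mathbb E_p\hat\Delta\le d+\gamma\hat\Delta(x).$$

Choosing $x$ with $\hat\Delta(x)=0$ proves $\mathbb E_p\hat\Delta\le d/\gamma$. For any $x\in\mathcal A$,

$$-\langle x,u\rangle\le\frac{\|x\|^2_{Q^{-1}}}\gamma+\frac\gamma4\|u\|_Q^2\le\hat\Delta(x)+\frac d\gamma+\frac\gamma4\|u\|_Q^2 .$$

Also $\langle x',u\rangle\le1/\gamma+\frac\gamma4\langle x',u\rangle^2$. Substitute both bounds into the identity

$$\langle x-x',\theta\rangle=\hat\Delta(x')-\hat\Delta(x)-\langle x,u\rangle+\langle x',u\rangle .\qquad∎$$

## C Proof of Proposition 3

Put $K=S\sqrt T/d$. We prove the upper bound for general environments and the lower bound for oblivious ones.

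**Upper bound.** If $K\le1$ or $n\le4$, use the trivial bound $2ST$. If $K^2\ge n>4$, use (3).

In the remaining case, $1<K^2<n$ and $\lambda:=d/S^2\ge1$. Pull $x_t\sim p(\mathcal X_t,\hat\theta_t,\gamma)$, where $\hat\theta_t$ is the ridge estimator with regularizer $\lambda$. Lemma 1 and (1) give

$$\mathbb E\sum_t\langle x_t,\hat\theta_t-\theta^*\rangle^2\le4d\big(1+\log(1+K^2)\big).$$

Lemma 2 with $\gamma=\sqrt{T/\log(1+K^2)}$ now gives expected regret $O(\Psi(S))$.

**Lower bound, second term.** All noise below is i.i.d. $\mathcal N(0,1)$. Offer $e_1,\dots,e_d$, and let $\theta^*=Se_i$ with $i$ uniform. Until $e_i$ is pulled, the observations are those of the instance $\theta^*=0$. So with probability at least $1/2$, the first $\min\{T,\lfloor d/2\rfloor\}$ pulls all miss $e_i$. The expected regret is $\gtrsim S\min\{d,T\}$.

**Lower bound, first term.** In the spirit of Li et al. (2019), the arm sets reveal the parameter one digit at a time. Let $m=\max\{1,\lfloor\log_8K\rfloor\}$. If $m>T$, then $K\ge8^T$, and the first term of $\Psi$ equals $ST\sqrt{\log(1+K^2)}/K\lesssim S$. This case is already covered.

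So assume $m\le T$, and set

$$b=\lfloor d/2\rfloor,\qquad N=\lfloor T/m\rfloor,\qquad\Delta=T^{-1/2}\min\{K4^{-m},\sqrt m/4\}.$$

Draw independent uniform signs $\omega_{ij}$ for $i\le b$ and $j\le m$. Put $u_i=\sum_{l\le m}\omega_{il}4^{-l}$ and $u_i^{<j}=\sum_{l<j}\omega_{il}4^{-l}$. Use $m$ phases of $N$ rounds each, and offer only the zero arm afterwards. The parameter and the arms of phase $j$ are

$$\theta^*=\frac S{\sqrt{2b}}\big(u_i,\,1\big)_{i\le b},\qquad x(s)=\frac{\Delta4^j\sqrt{2b}}S\big(s_i,\,-s_iu_i^{<j}\big)_{i\le b},\quad s\in\{\pm1\}^b,$$

padded with a zero if $d$ is odd. Since $|u_i|,|u_i^{<j}|\le1/3$ and $\Delta\le S4^{-m}/d$, we have $\|\theta^*\|\le S$ and $\|x(s)\|\le1$.

The mean of $x(s)$ is $\Delta\sum_is_i4^j(u_i-u_i^{<j})$. The number $4^j(u_i-u_i^{<j})$ has sign $\omega_{ij}$ and absolute value at least $2/3$. So each coordinate with $s_i\ne\omega_{ij}$ adds at least $4\Delta/3$ to the regret.

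Flipping $\omega_{ij}$ leaves the arm sets of the phases $l\le j$ unchanged. It changes each mean in phase $l$ by $2\Delta4^{l-j}$. The KL divergence between the two laws of the history through phase $j$ is therefore at most

$$2N\Delta^2\sum_{l\le j}16^{l-j}\le\frac2{15}.$$

By Pinsker's inequality, in each round of phase $j$ we have $s_i\ne\omega_{ij}$ with probability at least $1/4$. Averaged over the signs, the expected regret is at least

$$\frac{mNb\Delta}3\ge\frac{d\sqrt T}{18}\min\{K4^{-m},\sqrt m/4\}.$$

For $K<8$, this is $\gtrsim Kd\sqrt T$. For $K\ge8$, we have $K4^{-m}\ge2^m$, so it is $\gtrsim d\sqrt{Tm}$. In both cases it is $\gtrsim d\sqrt{T\log(1+K^2)}$. Some fixed choice of signs attains at least the average, and that choice is an oblivious environment. ∎
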